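\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Noise Does Not Cure Ill-Conditioning: Lower Bounds for Augmented Lagrangian and Newton Methods in Total Variation and Total Generalized Variation Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast local convergence of augmented Lagrangian and semismooth Newton methods for isotropic total variation (TV) and total generalized variation (TGV) rests on nondegeneracy of the solution. One may hope that the noise in the data provides nondegeneracy with moderate constants. We prove that it does not. We construct an $N\times N$ image whose optimal multipliers follow an orbit of a tent map of length proportional to $N$. This behavior survives Gaussian noise of order $1/\log N$ for TV and $1/(N^2\log N)$ for TGV. With high probability, strict complementarity holds, yet the modulus of metric subregularity is $2^{\Omega(N)}$. From any fixed starting point, the augmented Lagrangian method then has essentially its worst-case sublinear dual rate until the sum of its step sizes is exponentially large. Moreover, every numerically stable method of polynomial size built from arithmetic, square roots, comparisons and arbitrary linear solves needs $\Omega(\log(1/\varepsilon)/\log N)$ rounds to compute the image to accuracy $\varepsilon$, down to $\varepsilon=2^{-N}$. Hence no such Newton method converges superlinearly with mesh-independent constants, even for noisy data. No complexity-theoretic hypothesis is used.
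\end{abstract}

\paragraph{Key words.} Total generalized variation, augmented Lagrangian method, semismooth Newton method, metric subregularity, smoothed analysis, lower bounds

\paragraph{AMS subject classifications.} 65K10, 49J52, 49M15, 68Q17

\section{Introduction}

Second-order methods are a natural choice when the TV model \cite{ROF} or the TGV model \cite{BKP} has to be solved accurately. Primal-dual Newton methods for TV go back to \cite{CGM,HS}, and recent work includes \cite{BK,TWZZ}. For TGV, Sun \cite{Sun} combined the augmented Lagrangian method (ALM) with a semismooth Newton solver. He proved that the inner iteration is locally superlinear. Under a strict complementarity assumption, he also proved that the dual subdifferential is metrically subregular, which makes the outer iteration asymptotically linear or superlinear. Error bounds of this type underlie many local convergence results; see \cite{ZS,LL,DLY}.

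These results do not say when the fast convergence begins. For specially chosen data one expects trouble, since error bounds can fail without strict complementarity \cite{ZS}. In denoising, however, the data are noisy by definition. Nondegeneracy is generic under linear perturbations \cite{DL}, and slightly perturbed linear programs have polynomially bounded condition numbers with high probability \cite{DST}. This suggests the following question, in the spirit of smoothed analysis \cite{ST}. For an arbitrary image with Gaussian noise, are the constants of the local theory polynomial in the image size and the inverse noise level?

We show that the answer is negative, and that no change of the Newton method can restore uniformly superlinear convergence. Our results hold for isotropic TV and for TGV with $\alpha_0\ge\frac32\alpha_1$, with or without the strongly convex perturbation of \cite{Sun}. This includes the parameters of the experiments in \cite{Sun}. The basis is Theorem \ref{thm:sens}. It gives a bounded $N\times N$ image whose denoised version has edge normals that depend chaotically on the noise. There are three consequences, each valid with high probability. First, the modulus of metric subregularity is at least $2^{cN}$ at every dual solution, although strict complementarity holds (Theorem \ref{thm:mod}). Second, if $T_k$ is the sum of the first $k$ step sizes, the dual error of ALM is at least $N^{-C}(1+T_k)^{-1-\theta}$ as long as $T_k\le2^{cN}$ (Theorem \ref{thm:alm}). Here $\theta>0$ is arbitrary, while $O(1/T_k)$ holds for every solvable convex problem \cite{Gu}. Third, any stable Newton-type method of polynomial size needs $cN/\log N$ rounds to compute $N$ digits of the image, even if each round may solve an arbitrary linear system (Theorem \ref{thm:newton}).

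Several earlier ideas enter the proofs. The inequalities that we embed in the image describe a Klee--Minty cube \cite{KM}. Such cubes and related constructions give exponentially long regularization paths when the design matrix can be chosen freely \cite{GJM,MY}; for the lasso, the effect disappears when that matrix is perturbed \cite{LS}. Here the operator is the unweighted pixel gradient, and the effect has to survive noise in every gray value. Iterated tent maps, and their pairing with the weights $4^{-j}$, are familiar from \cite{Te,Ya}. Deriving a lower bound on parallel rounds from oscillation along a line of inputs is Mulmuley's method \cite{Mu}. We adapt it to square roots, approximate outputs and random data. The closest hardness result for isotropic TV that we know is \cite{KZ}. It concerns the cost of a single linear solve on general weighted graphs, whereas we bound the number of solves.

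Section \ref{sec:model} fixes the models and the method. Section \ref{sec:image} constructs the image, and section \ref{sec:tent} analyzes its minimizer. Sections \ref{sec:alm} and \ref{sec:newton} contain the lower bounds for ALM and for Newton methods. Section \ref{sec:end} discusses their scope.

\section{TV, TGV and the augmented Lagrangian method}\label{sec:model}

Images are functions on $\{1,\dots,N\}^2$. The first coordinate increases to the right and the second downwards. Let $\partial_x,\partial_y$ be the forward differences, set to zero in the last column and the last row, respectively. Put
\[
\nabla u=(\partial_xu,\partial_yu),\qquad
\mE w=\bigl(\partial_xw^1,\ \partial_yw^2,\ \tfrac12(\partial_yw^1+\partial_xw^2)\bigr).
\]
At a pixel, $|\cdot|$ is the Euclidean norm, with the third component of a tensor counted twice. The norms $\|\cdot\|_1$, $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_\infty$ are formed from it. As in \cite{Sun}, we consider
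\begin{equation}\label{eq:P}
\min_{u,w}\ \tfrac12\|u-f\|^2+\tfrac a2\|w\|^2+\alpha_1\|\nabla u-w\|_1+\alpha_0\|\mE w\|_1 .\tag{P}
\end{equation}
We allow any $a\ge0$; the original TGV model is $a=0$. By scaling we take $\alpha_1=1$, and we assume $\alpha_0\ge3/2$. Up to a constant, the dual problem is to minimize over $\xi=(\lambda,\mu)$ the function
\begin{equation}\label{eq:D}
\fD_f(\xi)=\tfrac12\|f-\nabla^*\lambda\|^2+\tfrac1{2a}\|\lambda-\mE^*\mu\|^2
+\mathcal I_{\{\|\lambda\|_\infty\le1\}}+\mathcal I_{\{\|\mu\|_\infty\le\alpha_0\}} .
\end{equation}
Here $\mathcal I$ is the convex indicator, and for $a=0$ the second term means the constraint $\lambda=\mE^*\mu$. We write $\mX(f)$ for the set of dual solutions. The TV model is obtained by fixing $w=0$ and omitting all terms and conditions that contain $\mu$.

The image $u^*(f)$ is unique. It is a proximal map of $f$, so differences of data and of solutions satisfy
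\begin{equation}\label{eq:firm}
\|\Delta u^*\|^2\le\langle\Delta f,\Delta u^*\rangle .
\end{equation}
The pairs $(u,0)$ and $(\lambda,\mu)$ are primal and dual optimal if and only if
\begin{equation}\label{eq:opt}
f-u=\nabla^*\lambda,\qquad \lambda\in\partial|\cdot|(\nabla u)\ \text{at every pixel},\qquad
\lambda=\mE^*\mu,\qquad \|\mu\|_\infty\le\alpha_0 .
\end{equation}

With exactly solved subproblems, the multipliers of ALM are the proximal point iterates \cite{Ro}
\begin{equation}\label{eq:alm}
\xi^{k+1}=\argmin_\xi\ \fD_f(\xi)+\frac1{2\sigma_k}\|\xi-\xi^k\|^2,\qquad T_k:=\sigma_0+\dots+\sigma_{k-1}.
\end{equation}
The point $\xi^0$ and the step sizes $0<\sigma_0\le\sigma_1\le\cdots$ are arbitrary, but do not depend on $f$.

\begin{lemma}\label{lem:basic}
\emph{(i)} The map $f\mapsto\xi^k$ is Lipschitz with constant $\sqrt{T_k/2}$.

\emph{(ii)} Every vector field $\lambda$ with zero sum equals $\mE^*\mu$ for some $\mu$ that depends linearly on $\lambda$ and satisfies $\|\mu\|_\infty\le C\|\lambda\|_1$, with an absolute constant $C$.
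\end{lemma}
\begin{proof}
(i) Only the first term of \eqref{eq:D} depends on $f$. The subdifferential of the rest is monotone, so two runs satisfy
\[
\langle\Delta\xi^{k+1}-\Delta\xi^k,\Delta\xi^{k+1}\rangle
\le\sigma_k\langle\Delta f-\nabla^*\Delta\lambda^{k+1},\nabla^*\Delta\lambda^{k+1}\rangle
\le\tfrac{\sigma_k}4\|\Delta f\|^2 .
\]
Hence $\|\Delta\xi^{k+1}\|^2\le\|\Delta\xi^k\|^2+\frac{\sigma_k}2\|\Delta f\|^2$.

(ii) Partial sums along the rows, stored in the first component of $\mu$, move the first component of $\lambda$ to the last column. There $\partial_x=0$, so the third component of $\mu$ moves it on to the pixel $(N,N)$ with no other effect. It arrives as zero. The second component is treated symmetrically.
\end{proof}

\section{The test image}\label{sec:image}

Fix $\theta\in(0,1)$ and choose
\[
\tfrac32\le b<s<2\qquad\text{with}\qquad b^{2+2\theta}>4 .
\]
Then take $\kappa>0$ sufficiently small, and finally $N$ sufficiently large. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\theta,b,s$. In particular they do not depend on $\kappa$, $N$, $a$ or $\alpha_0$. We put
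\begin{equation}\label{eq:par}
m=\lfloor N/128\rfloor,\qquad \beta=N^{-8},\qquad r=\lceil\log_3\beta^{-2}\rceil,\qquad
\delta=\begin{cases}\kappa^2&\text{for TV},\\ \kappa^2N^{-2}&\text{for TGV}.\end{cases}
\end{equation}

\subsection{A partition of the grid}

We label the pixels by $O$, $B$, $P_j$ $(-r\le j\le m+1)$ and $L_j,U_j,Z_j$ $(1\le j\le m)$. By convention $L_{m+1}=Z_{m+1}=P_{m+1}$. The pixels with a given label form a \emph{region}.

We first build an array with seven columns. Its top row is $O\,O\,O\,P_{m+1}P_{m+1}P_{m+1}B$. For $j=m,m-1,\dots,1$ we append the following fifteen rows, called \emph{stage} $j$. The letters \texttt{P,L,U,Z} have index $j$, and \texttt{p,l,z} stand for $P_{j+1},L_{j+1},Z_{j+1}$.
\begin{center}
\begin{tabular}{rl@{\qquad\quad}rl@{\qquad\quad}rl}
1&\texttt{O P p p l z B}&6&\texttt{O P L L L z B}&11&\texttt{O P L Z B B B}\\
2&\texttt{O P l l l z B}&7&\texttt{O P L U z z B}&12&\texttt{O P L Z Z Z B}\\
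3&\texttt{O P z z z z B}&8&\texttt{O P L U B B B}&13&\texttt{O P L L L Z B}\\
4&\texttt{O P P P P z B}&9&\texttt{O P L U U B B}&14&\texttt{O P P P L Z B}\\
5&\texttt{O P L z z z B}&10&\texttt{O P L Z U B B}&15&\texttt{O O O P L Z B}
\end{tabular}
\end{center}
Next come the rows $O\,O\,O\,P_1L_1B\,B$ and $O\,O\,O\,P_1B\,B\,B$. They are followed by the stages $j=0,-1,\dots,-r$. Each of these consists of rows 1, 2, 14, 15, with \texttt{l,z,L,Z} replaced by \texttt{B}. The last row is $O\,O\,O\,B\,B\,B\,B$.

By inspection, every $2\times2$ subarray $\left(\begin{smallmatrix}x&y\\z&t\end{smallmatrix}\right)$ satisfies $x=y$, or $x=z$, or $x\ne y=z=t$. Replace each entry by a block of $8\times8$ pixels, and make two kinds of one-pixel changes.
\begin{itemize}
\item If $x\ne y=z=t$, the bottom right pixel of the block $x$ receives the label $y$. We call it a \emph{cut corner}.
\item If $x=y$ and $x,z,t$ are distinct, the top right pixel of the block $z$ receives the label $x$. We call it a \emph{junction}. This happens exactly in rows 1, 5 and 7.
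\end{itemize}
The result is a strip of $56$ columns and $120m+O(\log N)\le N$ rows. Place it at the top of the grid, centered, and repeat its last row of pixels down to the bottom. Label the rectangle on its left by $O$ and the rectangle on its right by $B$.

Let $V$ be the space of images that are constant on each region. We use the name of a region also for the value taken on it. The \emph{stencil} of a pixel consists of the pixel and its right and lower neighbors. A pixel is \emph{flat} if its stencil has only one label. The edges from a flat pixel to these neighbors are \emph{flat edges}.

\begin{lemma}\label{lem:geo}
\emph{(i)} Only junctions have three labels in their stencil. For an image in $V$, the gradients at the junctions of stage $j$ are
\begin{equation}\label{eq:junc}
(P_{j+1}-O,\ P_j-O),\qquad (Z_{j+1}-P_j,\ L_j-P_j),\qquad (Z_{j+1}-L_j,\ U_j-L_j).
\end{equation}
Only the first occurs for $j\le0$. Except for $\{L_j,Z_j\}$ and $\{Z_j,U_j\}$, any two regions that meet in a stencil are ordered by the following relations and transitivity:
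\begin{equation}\label{eq:order}
O<P_{j+1}<P_j,\qquad L_j<Z_{j+1}<P_j<U_j,\qquad B\text{ is largest}.
\end{equation}

\emph{(ii)} Each region is connected by flat edges. All regions except $O$ and $B$ have bounded size. Each pixel of $O$ or $B$ in the strip is joined to the corresponding rectangle by a bounded number of flat edges.

\emph{(iii)} Each pixel whose right neighbor has a different label is an end of a horizontal segment of three pixels, the other two of which are flat. These segments can be chosen disjoint. The same holds for lower neighbors and vertical segments.
\end{lemma}
\begin{proof}
Before the changes, only the bottom right pixel of a block could see three labels. This is excluded by the form of the $2\times2$ subarrays. A cut corner is flat, and the pixels to its left and above it see the labels $x,y$. A junction has label $x$, right neighbor $t$ and lower neighbor $z$. The pixel above it is flat, and the pixel to its left sees $x,z$. The rest of (i) is read off the table.

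The entries with a given label are connected in the array, and those labeled $O$ or $B$ form an initial or final part of each row. Flat edges connect all unchanged pixels of a block, except possibly the bottom right one. They also join adjacent blocks with equal labels. The bottom right pixel is attached through its upper neighbor if $x=y$, through its left neighbor if $x=z$, and through its own stencil if it is cut. A junction is attached through its upper neighbor. This proves (ii).

For horizontal segments, take the two pixels on the right. The exceptions are an uncut bottom right pixel of a block and the left neighbor of a junction, where we take the two pixels on the left. For vertical segments, take the two pixels above. The exception is the upper neighbor of a cut corner, where we take the two pixels below. All chosen pixels are flat. Two segments in the same row or column belong to the same block boundary only at a junction and its left neighbor, and these point away from each other. Segments at different block boundaries are disjoint, since blocks have side $8$.
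\end{proof}

\subsection{The data and the noise}

Define $u^0\in V$ by
\[
O=0,\quad B=2,\quad P_j=4^{-j-r},\quad Z_j=P_j,\quad L_j=(1-\tfrac34s)P_j,\quad U_j=(1+\tfrac34s)P_j .
\]
It satisfies \eqref{eq:order} and $L_j<Z_j<U_j$, so its gradient is nonzero at all nonflat pixels. At these pixels put $\lambda^0=\nabla u^0/|\nabla u^0|$. At a junction $J$ we denote this unit vector by $p_J$, and its rotation through a right angle by $p_J^\perp$. In the order of \eqref{eq:junc}, $p_J$ is a positive multiple of
\begin{equation}\label{eq:dirs}
(1,4),\qquad -(1,s),\qquad (s-1,2s).
\end{equation}

On the two flat pixels of each horizontal segment from Lemma \ref{lem:geo}(iii), let the first component of $\lambda^0$ be $-\frac12$ times its value at the nonflat end. Treat the second component in the same way on vertical segments, and set all remaining components to zero. Each segment then has zero sum. Negative partial sums along rows and columns give a diagonal tensor field $\mu^0$ with
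\begin{equation}\label{eq:base}
\lambda^0=\mE^*\mu^0,\qquad\|\mu^0\|_\infty\le\sqrt2<\alpha_0,\qquad |\lambda^0|\le1/\sqrt2\ \text{ at flat pixels}.
\end{equation}

For $1\le j\le m$, let $e_j$ equal $1$ at one pixel of $Z_j$, $-1$ at the first pixel of the strip in the same row, and $0$ elsewhere. We write $e=e_1$. The clean image and the noisy data are
\begin{equation}\label{eq:data}
\bar f=u^0+\nabla^*\lambda^0+\delta\sum_{j=1}^me_j,\qquad f=\bar f+\zeta .
\end{equation}
Note that $\|\bar f\|_\infty\le7$. The entries of $\zeta$ are independent centered Gaussians with standard deviation
\begin{equation}\label{eq:eta}
\eta=\frac{\kappa^2\delta}{\log N}=
\begin{cases}\kappa^4/\log N&\text{for TV},\\ \kappa^4/(N^2\log N)&\text{for TGV}.\end{cases}
\end{equation}
All probabilities below refer to this distribution. Conditionally on the component of $\zeta$ orthogonal to $e_j$, its coefficient along $e_j$ is Gaussian with density at most $1/\eta\le N^3$.

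Let $\Pi$ be the orthogonal projection onto $V_0=\operatorname{span}\{\one,\one_B,\one_{P_{-r}},\dots,\one_{P_0}\}$. For each of the two rectangles $Q$, let $\nabla_Q$ be the gradient within $Q$. The field $\Phi_Q\zeta=\nabla_Q(\nabla_Q^*\nabla_Q)^\dagger(\zeta|_Q)$ has the property that $\nabla_Q^*\Phi_Q\zeta$ equals $\zeta|_Q$ minus its mean. Define
\[
[\zeta]=\max\Bigl\{\|\zeta\|_\infty,\ \|\Pi\zeta\|,\ \max_Q\|\Phi_Q\zeta\|_\infty\Bigr\},\qquad
\mN=\{\bar f+\zeta:\ [\zeta]\le\kappa\delta\}.
\]
The set $\mN$ is convex. The next estimate is standard; compare \cite{HR}.

\begin{lemma}\label{lem:noise}
With probability at least $1-N^{-4}$, we have $f+te\in\mN$ for all $|t|\le\beta$.
\end{lemma}
\begin{proof}
The cosine eigenvectors $\phi_k$ of $\nabla_Q^*\nabla_Q$ have eigenvalues $\omega_k\ge c|k|^2/N^2$, and $\|\nabla_Q\phi_k\|_\infty^2\le C\omega_k/N^2$. So each entry of $\Phi_Q\zeta$ is a linear functional of $\zeta$ of squared norm at most $C\sum_{0<|k|\le2N}|k|^{-2}\le C\log N$. Also $\dim V_0\le C\log N$. Gaussian tail bounds give $[\zeta]\le C\eta\log N\le\kappa\delta/2$ with the stated probability. Finally, $[te]\le C\beta\sqrt{\log N}\le\kappa\delta/2$.
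\end{proof}

\section{Tent map dynamics of the multipliers}\label{sec:tent}

Let $f\in\mN$ and $g=f-\nabla^*\lambda^0$. We will identify $u^*(f)$ with the solution of the auxiliary problem
\begin{equation}\label{eq:red}
\begin{gathered}
\min_{u\in V}\ \tfrac12\|u-g\|^2+\sum_J\bigl(|\nabla u(J)|-p_J\cdot\nabla u(J)\bigr)\\
\text{subject to}\quad L_j\le Z_j\le U_j,\qquad |p_J^\perp\cdot\nabla u(J)|\le\kappa\,p_J\cdot\nabla u(J).
\end{gathered}
\end{equation}
Here $J$ runs over all junctions and $1\le j\le m$. We write $\pi_j=P_j-O$ and $D_j=P_j-Z_{j+1}$.

\begin{lemma}\label{lem:primal}
The solution $u$ of \eqref{eq:red} satisfies $\|u-u^0\|\le C\kappa\delta$, the order relations \eqref{eq:order}, and
\begin{equation}\label{eq:primal}
\begin{gathered}
\pi_{j+1}=(\tfrac14+O(\kappa))\pi_j,\qquad c\pi_j\le D_j\le\tfrac32\pi_j,\\
P_j-L_j=(s+O(\kappa))D_j,\qquad U_j-P_j=(s+O(\kappa))D_j .
\end{gathered}
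\end{equation}
\end{lemma}
\begin{proof}
We first show \eqref{eq:primal} for every feasible $u$. By \eqref{eq:junc} and \eqref{eq:dirs}, the constraints at the junctions give $\pi_j,D_j\ge0$ and the three equalities. Hence $|Z_j-P_j|\le(s+C\kappa)D_j$. This also holds for $j=m+1$ if we set $D_{m+1}=0$. If $D_{j+1}\le\frac32\pi_{j+1}$, then
\[
|D_j-\tfrac34\pi_j|\le|Z_{j+1}-P_{j+1}|+C\kappa\pi_j\le(\tfrac38s+C\kappa)\pi_j .
\]
Since $\frac38s<\frac34$, downward induction gives the bounds on $D_j$.

On regions of index $j\ge1$, the image $u$ therefore differs from the value $O$ by at most $C\pi_j\le C\beta^23^{-j}\pi_{-r}$. Let $u$ now be the minimizer and $x=\|u-u^0\|$. Since $\pi_{-r}\le1+2x$, the image $u-u^0$ has $\ell^1$-distance at most $C\beta^2(1+x)$ from $V_0$. The sum in \eqref{eq:red} is nonnegative and vanishes at $u^0$, and each $e_j$ is orthogonal to $V_0$. Comparing the objective values at $u$ and $u^0$ gives
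\[
x^2\le2\langle g-u^0,u-u^0\rangle\le2\|\Pi\zeta\|\,x+C\beta^2(1+x).
\]
Thus $x\le C\kappa\delta$. So $O,P_{-r},B$ are close to $0,1,2$, and \eqref{eq:order} follows from \eqref{eq:primal}.
\end{proof}

In particular, the normals $n_J=\nabla u(J)/|\nabla u(J)|$ are defined, and the objective of \eqref{eq:red} is smooth at $u$. The constraints are polyhedral, so multipliers exist. With $y=g-u$, we obtain for all $v\in V$
\begin{equation}\label{eq:kkt}
\langle y,v\rangle=\sum_J(\tau_Jp_J^\perp-\nu_Jp_J)\cdot\nabla v(J)
-\sum_{j=1}^m\Bigl(\gamma_j^-\,(Z_j-L_j)(v)+\gamma_j^+\,(U_j-Z_j)(v)\Bigr).
\end{equation}
The vector $\tau_Jp_J^\perp-\nu_Jp_J$ equals $n_J-p_J$ if the constraint at $J$ is inactive. Otherwise it also contains a nonnegative multiple of $\pm p_J^\perp-\kappa p_J$, with the sign of $p_J^\perp\cdot n_J$. In both cases
\begin{equation}\label{eq:nu}
|p_J^\perp\cdot n_J|\le|\tau_J|,\qquad 0\le\nu_J\le\kappa|\tau_J| .
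\end{equation}
Since $L_j<U_j$, at most one of the multipliers $\gamma_j^\pm\ge0$ is nonzero. They are the positive and negative parts of
\[
G_j=\gamma_j^+-\gamma_j^- .
\]

The functionals $O,B,P_{-r},Z_1,\dots,Z_m$ and $p_J^\perp\cdot\nabla v(J)$ are coordinates on $V$. Indeed, the junctions of stage $j$ determine $P_{j+1}$, $L_j$ and $U_j$ in turn. Let $v^j$ and $v^J$ be the dual basis vectors belonging to $Z_j$ and to $J$. Then
\[
v^1=\one_{Z_1},\qquad v^{j+1}=\one_{Z_{j+1}}+s\one_{L_j}-s\one_{U_j}\quad(1\le j<m).
\]
If $J$ is in stage $k$, then $v^J$ vanishes on $O,B,P_k,Z_1,\dots,Z_m$ and on all regions of index less than $k$. It is $O(4^{k-i})$ on regions of index $i\ge k$. All these vectors have bounded $\ell^1$-norm, and
\begin{equation}\label{eq:biorth}
\langle e_l,v^j\rangle=\begin{cases}1,&l=j,\\0,&l\ne j,\end{cases}\qquad \langle e_l,v^J\rangle=0 .
\end{equation}
Inserting them in \eqref{eq:kkt} gives $G_1=\langle y,v^1\rangle$ and
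\begin{align}
G_{k+1}&=\langle y,v^{k+1}\rangle-s|G_k|+\sum_{J\text{ in stage }k}O(1)\,\nu_J &&(1\le k<m),\label{eq:E1}\\
\tau_J&=\langle y,v^J\rangle+\sum_{i\ge k}4^{k-i}\ell_{J,i} &&(J\text{ in stage }k).\label{eq:E2}
\end{align}
Here $\ell_{J,i}$ is a linear combination of $\gamma_i^\pm$ and of the $\nu$'s of stage $i$. All coefficients are bounded and independent of $f$.

Equation \eqref{eq:E1} is a tent map with an error term. Through \eqref{eq:E2}, that term depends on the whole future of the orbit. The next lemma shows that the decay $4^{k-i}$ outweighs the expansion by $s$.

\begin{lemma}\label{lem:tent}
Let $\Delta$ denote the difference between two solutions $(y,G,\tau,\nu)$ of \eqref{eq:E1}--\eqref{eq:E2}, one of which may be zero. Suppose that $|\Delta\nu_J|\le\kappa|\Delta\tau_J|$ for all $J$. With $v^{m+1}=0$, put
\[
F_i=\max_{i\le k\le m}3^{i-k}\Bigl(|\langle\Delta y,v^{k+1}\rangle|+\max_{J\text{ in stage }k}|\langle\Delta y,v^J\rangle|\Bigr).
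\]
Then, for $1\le i<m$,
\begin{equation}\label{eq:tent}
\bigl|\Delta G_{i+1}+s\,\Delta|G_i|-\langle\Delta y,v^{i+1}\rangle\bigr|\le C\kappa\,(|\Delta G_i|+F_i).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma$ and $S$ be the maxima of $3^{i-k}|\Delta G_k|$ and $3^{i-k}|\Delta\tau_J|$ over $i\le k\le m$ and $J$ in stage $k$. We have $|\Delta\gamma_k^\pm|\le|\Delta G_k|$, and $\sum_n(3/4)^n$ converges. Hence \eqref{eq:E2} gives $S\le F_i+C\Gamma+C\kappa S$, that is, $S\le C(F_i+\Gamma)$. By \eqref{eq:E1},
\[
\Gamma\le\max\bigl\{|\Delta G_i|,\ \tfrac13(F_i+2\Gamma+C\kappa S)\bigr\}.
\]
For small $\kappa$ this yields $\Gamma+S\le C(|\Delta G_i|+F_i)$. The left side of \eqref{eq:tent} is at most $C\kappa S$.
\end{proof}

\begin{proposition}\label{prop:sol}
For $f\in\mN$, the solution of \eqref{eq:red} is $u^*(f)$, and $(u^*(f),0)$ solves \eqref{eq:P}. Moreover:

\emph{(i)} Lemma \ref{lem:tent} applies to any two data in $\mN$.

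\emph{(ii)} For $1\le j\le m$ and every junction $J$ of stage $j$,
\begin{gather}
|\nabla u^*(J)|\ge N^{-C}b^{-(2+2\theta)j},\qquad |\langle e_j,u^*\rangle|\le C\beta^2(\tfrac14+C\kappa)^j,\label{eq:size}\\
G_j=\sum_{J'\text{ in stage }j}(n_{J'}-p_{J'})\cdot\nabla\one_{L_j\cup U_j}(J')-\langle y,\one_{L_j\cup U_j}\rangle .\label{eq:read}
\end{gather}

\emph{(iii)} There is a continuous choice $\xi(f)=(\lambda,\mu)\in\mX(f)$ with $\|\mu\|_\infty<\alpha_0$. If all $G_j\ne0$, then $|\lambda|<1$ wherever $\nabla u^*=0$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:primal}, $\|y-\delta\sum_je_j\|_\infty\le C\kappa\delta$. Hence $\langle y,v^j\rangle=\delta+O(\kappa\delta)$ and $\langle y,v^J\rangle=O(\kappa\delta)$. By \eqref{eq:nu} we may compare with zero in Lemma \ref{lem:tent}, which gives
\[
G_1=\delta+O(\kappa\delta),\qquad G_{i+1}=\delta-s|G_i|+O\bigl(\kappa(\delta+|G_i|)\bigr).
\]
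Since $2/s>1$, induction shows $|G_i|\le2\delta/s$ for all $i$. Then \eqref{eq:E2} and \eqref{eq:nu} give $|\tau_J|\le C\delta\le\kappa/2$ for all $J$. So the constraints at the junctions are inactive, and $\nu_J=1-(1-\tau_J^2)^{1/2}$. This proves (i). For the solution $u$ of \eqref{eq:red}, formula \eqref{eq:read} is \eqref{eq:kkt} with $v=\one_{L_j\cup U_j}$. The bounds \eqref{eq:size} follow from \eqref{eq:primal} and the choice of $r$ and $b$.

It remains to construct multipliers satisfying \eqref{eq:opt}. Let $\lambda'=n_J-p_J$ at the junctions. On the pixels whose stencil has exactly the labels $L_j,Z_j$, put $\lambda'=-(\gamma_j^-/\rho)\lambda^0$, where $\rho\ge1$ is the sum of $|\nabla\one_{Z_j}|$ over these pixels. Proceed likewise for $Z_j,U_j$ with $\gamma_j^+$, and put $\lambda'=0$ elsewhere. The right side of \eqref{eq:kkt} is then $\langle\lambda',\nabla v\rangle$. Thus the residual $y-\nabla^*\lambda'$ has zero sum on each region, and its entries are $O(\delta)$.

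We write this residual as $\nabla^*\lambda''$ for a flow $\lambda''$ on flat edges with $\|\lambda''\|_\infty\le C\delta$. On a region of bounded size, use a spanning tree. On $O$ and $B$, first move the residual in the strip to the adjacent column of the rectangle $Q$, along paths of bounded length. What remains on $Q$ is the sum of $\zeta$, a constant, and loads of size $O(\delta)$ in one column. The flow $\Phi_Q\zeta$ reduces $\zeta$ to a constant. Spread each load evenly over its row, which takes a flow $O(\delta)$. The remainder is constant in each row, has zero sum and has oscillation $O(\delta/N)$. A vertical flow of size $O(\delta)$ removes it.

Put $\lambda=\lambda^0+\lambda'+\lambda''$, so that $f-u=\nabla^*\lambda$. We check the second condition in \eqref{eq:opt}.
\begin{itemize}
\item At flat pixels, $|\lambda|<1$ by \eqref{eq:base}.
\item At junctions, $\lambda=n_J$.
\item Between $Z_j$ and $L_j$ or $U_j$, if the corresponding $\gamma_j^\pm$ is positive, then $\nabla u=0$ and $|\lambda|<1$.
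\item At all other pixels, $\lambda=\lambda^0$, and $\nabla u$ is a nonnegative multiple of $\nabla u^0$ by Lemmas \ref{lem:geo}(i) and \ref{lem:primal}. The multiple is positive if all $G_j\neq0$.
\end{itemize}
This settles TV. For TGV, $\|\lambda-\lambda^0\|_1\le C\delta N^2=C\kappa^2$. Change $\lambda$ at the flat pixel $(N,N)$, which does not affect $\nabla^*\lambda$, so that $\lambda-\lambda^0$ has zero sum. Lemma \ref{lem:basic}(ii) and \eqref{eq:base} give $\lambda=\mE^*\mu$ with $\|\mu\|_\infty\le\sqrt2+C\kappa^2<\alpha_0$. Hence $u=u^*(f)$. Finally, $u^*$, $n_J$ and $G_j$ are continuous in $f$, and all flows were obtained by fixed linear maps.
\end{proof}

We can now prove that a tiny change of two gray values turns an edge normal by a polynomially large angle. Let $\mJ_j$ be the set of junctions of stages $1,\dots,j$.

\begin{theorem}\label{thm:sens}
There are $c_0\in(0,1]$ and an event $\mA\subset\mN$ of probability at least $1-N^{-3}$ with the following property. For all $f\in\mA$, $1\le j\le m$ and $0<t\le\beta$, we have $|G_j(f)|>\beta$, $f+te\in\mN$, and
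\begin{equation}\label{eq:sens}
\max_{J\in\mJ_j}|n_J(f+te)-n_J(f)|\ge c_0\min\{\beta,\ b^jt\}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the orbit avoids the fold.} Let $f$ and $f+te_l$ lie in $\mN$, so that $\Delta y=te_l-\Delta u^*$. By \eqref{eq:biorth}, $F_i\le3^{i+1-l}|t|+C\|\Delta u^*\|$ for $i<l$. Start from $\Delta G_1=\langle\Delta y,v^1\rangle$ and iterate \eqref{eq:tent}. Each step amplifies earlier errors by at most $s+C\kappa<2$, so
\[
|\Delta G_l-t|\le C\kappa|t|+C(s+C\kappa)^l\|\Delta u^*\| .
\]
By \eqref{eq:firm} and \eqref{eq:size}, $\|\Delta u^*\|^2\le C|t|\beta^2(\frac14+C\kappa)^l$. Since $(s+C\kappa)^2(\frac14+C\kappa)\le1$, we get
\[
|\Delta G_l-t|\le\tfrac12|t|+C\beta\sqrt{|t|}.
\]
On each line parallel to $e_l$, the points of $\mN$ with $|G_l|\le\beta$ thus form a set of diameter at most $C\beta$. The probability that $f\in\mN$ and $|G_l|\le\beta$ for some $l$ is therefore at most $Cm\beta N^3\le CN^{-4}$.

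\emph{Step 2: the image hardly moves.} On the intersection of $\mN$ with a line parallel to $e$, the function $\varphi=\langle e,u^*\rangle$ is continuous and nondecreasing by \eqref{eq:firm}. Its total increment is at most $C\beta^2$ by \eqref{eq:size}. By the rising sun lemma, the parameters $x$ with $\varphi(x+t)-\varphi(x)>\kappa^2t$ for some admissible $t>0$ have measure at most $C\beta^2/\kappa^2$. They have probability at most $C\beta^2N^3/\kappa^2$. At all other points, \eqref{eq:firm} gives $\|\Delta u^*\|\le\kappa t$.

Let $\mA$ be the event of Lemma \ref{lem:noise} with the exceptional sets of Steps 1 and 2 removed.

\emph{Step 3: expansion.} Let $f\in\mA$ and compare it with $f+te$. Then $|\Delta G_1|\ge t/2$, and $F_i\le C\kappa t$ for $i\ge1$. Suppose that $t/2\le|\Delta G_i|\le\beta$ and $i<m$. Then $G_i$ does not change sign, and \eqref{eq:tent} gives
\[
|\Delta G_{i+1}|\ge(s-C\kappa)|\Delta G_i|-C\kappa t\ge b\,|\Delta G_i| .
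\]
Hence some $i\le j$ satisfies $|\Delta G_i|\ge\min\{\beta,b^{j-1}t/2\}\ge t/2$. By \eqref{eq:read}, $|\Delta G_i|\le C\max_{J\in\mJ_j}|\Delta n_J|+C\kappa t$. This proves \eqref{eq:sens}.
\end{proof}

\section{Slow convergence of the augmented Lagrangian method}\label{sec:alm}

A number $\varkappa$ is a \emph{modulus of metric subregularity} at $\bar\xi\in\mX(f)$ if
\[
\dist(\xi,\mX(f))\le\varkappa\,\dist(0,\partial\fD_f(\xi))\qquad\text{for all $\xi$ near $\bar\xi$}.
\]
The asymptotic contraction factor in \cite[Theorem 3]{Sun} is $\varkappa/(\varkappa^2+\sigma_\infty^2)^{1/2}$, where $\sigma_\infty=\lim\sigma_k$. A dual solution is \emph{strictly complementary} if $|\lambda|<1$ wherever $\nabla u^*=w^*$, and $|\mu|<\alpha_0$ wherever $\mE w^*=0$. This is the property used in \cite{Sun} to obtain a finite modulus.

\begin{theorem}\label{thm:mod}
With probability at least $1-N^{-3}$, there is a strictly complementary dual solution, and yet every modulus of metric subregularity at every dual solution is at least $2^{cN}$.
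\end{theorem}
\begin{proof}
Let $f\in\mA$. The solution $\xi(f)$ is strictly complementary by Proposition \ref{prop:sol}(iii). Given $\bar\xi\in\mX(f)$ and $\vartheta\in(0,1)$, put
\[
\xi_t=(1-\vartheta)\bar\xi+\vartheta\xi(f)+\xi(f+te)-\xi(f).
\]
For small $t>0$ the signs of the $G_j$ do not change, so $\nabla u^*(f+te)$ and $\nabla u^*(f)$ vanish at the same pixels. There the $\lambda$-part of $\xi_t$ has norm less than one. Elsewhere it equals that of $\xi(f+te)$. The bound on $\mu$ is strict, and the linear equations in \eqref{eq:opt} hold. Thus $\xi_t\in\mX(f+te)$, which means $(t\nabla e,0)\in\partial\fD_f(\xi_t)$. This vector has norm at most $4t$.

Every element of $\mX(f)$ has $\lambda(J)=n_J(f)$. So \eqref{eq:sens} gives $\dist(\xi_t,\mX(f))\ge c_0b^mt$ for small $t$. Taking first $\vartheta$ and then $t$ small brings $\xi_t$ arbitrarily close to $\bar\xi$. Hence $\varkappa\ge c_0b^m/4$.
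\end{proof}

A large modulus only spoils an upper bound. To show that the method is really slow, we use the following observation.

\begin{lemma}\label{lem:sparse}
Let $0<h\le\beta/N^2$. Suppose that a measurable subset of a line parallel to $e$ contains no two points that differ by $khe$ with $k\in\{1,\dots,N^2\}$. Then its conditional probability is at most $N^{-2}$.
\end{lemma}
\begin{proof}
Its translates by $khe$, $0\le k\le N^2$, are disjoint. Each translation changes a Gaussian probability by at most $C\beta/\eta\le CN^{-5}$. So the probability is at most $(N^2+1)^{-1}+CN^{-5}\le N^{-2}$.
\end{proof}

\begin{theorem}\label{thm:alm}
\emph{(i)} Let $f\mapsto\tilde\xi(f)$ be any $\Lambda$-Lipschitz map, with $1\le\Lambda\le2^{cN}$. With probability at least $1-2N^{-2}$,
\[
\dist(\tilde\xi(f),\mX(f))\ge N^{-C},\qquad \fD_f(\tilde\xi(f))-\min\fD_f\ge N^{-C}\Lambda^{-2-2\theta}.
\]

\emph{(ii)} Fix any starting point and step sizes in \eqref{eq:alm}. With probability at least $1-1/N$, all $k$ with $T_k\le2^{cN}$ satisfy
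\[
\dist(\xi^k,\mX(f))\ge N^{-C},\qquad \fD_f(\xi^k)-\min\fD_f\ge N^{-C}(1+T_k)^{-1-\theta}.
\]
\end{theorem}
\begin{proof}
(i) Let $j$ be minimal with $b^j\ge4N^2\Lambda/c_0$. Then $j\le m$ if $c$ is small. Put $h=\beta b^{-j}$, and let $f\in\mA$ and $1\le k\le N^2$. When $f$ is replaced by $f+khe$, some normal in $\mJ_j$ changes by at least $c_0\beta$. The output $\tilde\xi=(\tilde\lambda,\tilde\mu)$ changes by at most $\sqrt2\Lambda N^2h\le c_0\beta/2$. So Lemma \ref{lem:sparse} applies on each line to the set of $f\in\mA$ with $\max_{J\in\mJ_j}|\tilde\lambda(J)-n_J|<c_0\beta/4$. With probability at least $1-2N^{-2}$, we therefore have $f\in\mA$ and $|\tilde\lambda(J)-n_J|\ge c_0\beta/4$ for some $J\in\mJ_j$. This is the first claim.

For the second we may assume that $\tilde\xi$ is feasible. The second term of \eqref{eq:D} vanishes at a solution. By convexity of the first term,
\[
\fD_f(\tilde\xi)-\min\fD_f\ge\|\nabla u^*\|_1-\langle\tilde\lambda,\nabla u^*\rangle
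\ge\tfrac12|\nabla u^*(J)|\,|\tilde\lambda(J)-n_J|^2 .
\]
Now use \eqref{eq:size} and $b^j\le CN^2\Lambda$.

(ii) For each integer $0\le i\le\lceil cN\rceil$, apply (i) to the last iterate with $T_k\le2^i$. By Lemma \ref{lem:basic}(i) we may take $\Lambda=2^{i/2}$. Both quantities in (ii) are nonincreasing along \eqref{eq:alm}, so a union bound over $i$ finishes the proof.
\end{proof}

\begin{remark}
For all data, $\fD_f(\xi^k)-\min\fD_f\le\dist(\xi^0,\mX(f))^2/(2T_k)$ by \cite{Gu}. So the exponent in (ii) is optimal up to $\theta$. With bounded step sizes, the multipliers stay away from the solution set for $2^{\Omega(N)}$ iterations. With the rule $\sigma_{k+1}=4\sigma_k$ used in \cite{Sun}, they do so for $\Omega(N)$ iterations, until $\sigma_k$ is exponentially large.
\end{remark}

\section{A lower bound for Newton methods}\label{sec:newton}

A Newton method need not depend on the data in a Lipschitz way, and it need not return multipliers. We therefore use a model that restricts only the arithmetic, and we measure only the error in the image.

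\begin{definition}\label{def:scheme}
A \emph{scheme} with $R$ rounds, $W\ge N^2$ registers and $M\ge1$ bits is a fixed program acting on $W$ real registers. Initially these hold the entries of $f$ and arbitrary constants. In each round, all registers are reassigned simultaneously. Each new value is one of
\[
x,\quad x\pm y,\quad xy,\quad x/y,\quad \sqrt{|x|},\quad \one_{\{x>0\}},
\]
where $x,y$ are old values, or a component of the solution of a square linear system of order at most $W$ whose entries are old values. Each new value may carry a rounding error of size at most $2^{-M}$. A run fails if an operation is undefined, a system is singular, or a value exceeds $2^M$ in modulus. The scheme \emph{solves $f$ to accuracy $\varepsilon$} if, for all rounding errors, the run does not fail and its output registers hold an image $\tilde u$ with $\|\tilde u-u^*(f)\|_\infty\le\varepsilon$.
\end{definition}

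Sums and inner products take $O(1)$ rounds, since they can be computed from triangular systems. Branches are simulated with indicators. One step of the methods in \cite{CGM,HS,Sun}, with a direct linear solver, takes $O(1)$ rounds. So does a trial step of a line search, a multiplier update, or an interior point step. The scheme may depend on $\bar f$ and $\varepsilon$.

\begin{theorem}\label{thm:newton}
Let $0<\varepsilon\le N^{-C}$. If a scheme solves the random data \eqref{eq:data} to accuracy $\varepsilon$ with probability at least $1/N$, then
\[
R+1\ \ge\ c\,\frac{\min\{N,\ \log(1/\varepsilon)\}}{\log(WM)} .
\]
\end{theorem}
\begin{proof}
We may assume $R\le N$. Put
\[
\vartheta=c_0\beta/11,\qquad d=2M+2,\qquad H=2W^2d,\qquad K=\lceil3(R+1)H^2N^6/\vartheta\rceil .
\]
Then $K\le(WM)^C$. Let $j\le m$ be the largest index for which the lower bound in \eqref{eq:size} is at least $6\varepsilon/\vartheta$. If the constant in the hypothesis is large, then $b^j\ge N^2$ and $j\ge c\min\{N,\log(1/\varepsilon)\}$. It suffices to show that $K^{R+1}\le b^j$ forces a success probability below $1/N$.

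The set of solved data is semialgebraic, hence measurable. Fix a line $f=\bar f+\zeta^\perp+xe$ with $\zeta^\perp\perp e$. Its points in $\mN$ have $|x|\le1$.

\emph{Step 1: avoiding roots.} Consider nonzero polynomials whose degrees sum to at most $H$. Split an interval into $K$ subintervals of equal length $\ell$. Discard those whose midpoint $x_0$ is within $H\ell/\vartheta$ of a complex root. At most $3H^2/\vartheta$ subintervals are discarded. On the others, factorization shows that each polynomial $q$ of the family satisfies
\begin{equation}\label{eq:roots}
|q(x)/q(x_0)-1|\le(1+\vartheta/H)^H-1\le2\vartheta\qquad(x\in\mathbb C,\ |x-x_0|\le\ell).
\end{equation}

\emph{Step 2: choosing the rounding errors.} We subdivide $[-1,1]$ once per round. On each retained interval, we arrange that all registers are polynomials in $x$ of degree at most $d$. This holds initially.

By Cramer's rule, each exact new value has the form $q_1/q_2$, $\sqrt{|q_1|}$ or $\one_{\{q_1>0\}}$, with polynomials of degree at most $Wd$. If some $q_2$ vanishes identically, the run fails on the whole interval, and we drop it. Otherwise apply Step 1 to all these polynomials that are not identically zero. By \eqref{eq:roots}, each new value extends holomorphically from a retained subinterval to the disc $|x-x_0|\le\ell$. Its modulus there is within a factor $2$ of its modulus at $x_0$. If the latter exceeds $2^{M+1}$, the run fails on the whole subinterval, and we drop it. If not, Cauchy's estimate shows that the Taylor polynomial of degree $d$ has error at most $2^{M+2-d}=2^{-M}$ for $|x-x_0|\le\ell/2$. We take this polynomial as the rounded value.

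After round $R$, apply Step 1 once more, to the components of $\nabla\tilde u(J)$ for $J\in\mJ_j$. The final intervals have length $2K^{-R-1}$. The intervals discarded because of roots have total length at most $2N^{-6}$. Those dropped because of failure contain no solved point.

\emph{Step 3: comparison with the true normals.} We use the inequality $\bigl|z/|z|-z'/|z'|\bigr|\le2|z-z'|/|z'|$. At a solved point of $\mN$, the direction of $\nabla\tilde u(J)$ is within $6\varepsilon/|\nabla u^*(J)|\le\vartheta$ of $n_J$, for all $J\in\mJ_j$. By \eqref{eq:roots}, this direction varies by at most $8\vartheta$ on a final interval. So at two solved points of $\mN$ in the same final interval, these normals differ by at most $10\vartheta<c_0\beta$.

Put $h=\beta b^{-j}$, and remove from each final interval its rightmost part of length $N^2h$. If $K^{R+1}\le b^j$, this removes a total length of at most $N^2\beta=N^{-6}$. By \eqref{eq:sens}, no two of the remaining solved points of $\mA$ differ by $khe$ with $1\le k\le N^2$. Lemma \ref{lem:sparse} applies to them. Integrating over the lines, the success probability is at most
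\[
N^{-2}+3N^{-6}\cdot N^3+N^{-3}<1/N . \qedhere
\]
\end{proof}

\begin{remark}
Let $W$ and $M$ be polynomial in $N$ and $\log(1/\varepsilon)$, and take $\varepsilon=2^{-N}$. Then $R\ge cN/\log N$. For all $A,\gamma>0$, this rules out iteration bounds of the forms
\[
O\bigl((\log N)^A(\log(1/\varepsilon))^{1-\gamma}\bigr)\qquad\text{and}\qquad
O\bigl(N^{1-\gamma}(\log\log(1/\varepsilon))^A\bigr).
\]
In particular, no globalization or continuation strategy can guarantee a superlinear phase of order greater than one, with uniform constants, after a mesh-independent number of steps. For comparison, short-step interior point methods for the cone formulation (see \cite{GY} for TV) need $O(N\log(N/\varepsilon))$ Newton steps for bounded data and fixed parameters.
\end{remark}

\section{Discussion and Conclusions}\label{sec:end}

The local convergence theorems for ALM and semismooth Newton methods are asymptotic statements about fixed data. We have shown that their constants can be exponential in the side length of the image, and that noise does not prevent this. Strict complementarity holds in our example with a polynomial margin in the multipliers. The cause is the isotropic norm, which lets a pixel at the meeting point of three flat regions act as a lever. A chain of such pixels attenuates gray value differences and amplifies multipliers.

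The results have limits. The clean image is constructed for the purpose, so they exclude guarantees for all images and say nothing about typical photographs. Theorem \ref{thm:newton} is informative only for accuracies beyond a fixed power of $1/N$, and it requires stability under rounding. The constants have not been optimized, and we report no numerical experiments. We do not know whether the noise level for TGV can be raised to that for TV, or what happens for small $\alpha_0/\alpha_1$. It would also be useful to find a condition on the clean image that excludes long chains of this kind and yields a polynomial modulus.

\end{document}
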